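# A one-swap proof of consistency for spatio-temporal medoid clustering with distinct spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deb and Karmakar cluster $n$ locations, each carrying a time series of length $T$, by applying partitioning around medoids (PAM) to a weighted sum of a spatial and a spectral distance. A short, self-contained proof of their consistency theorem is given. It uses one medoid swap and one variance bound, and it covers every local optimum at which PAM can stop. Their conditions on the series and the kernel are retained, the clusters are taken to have distinct spectra and non-vanishing proportions, and the temporal weight exceeds an explicit threshold below one. The true partition is then recovered with probability tending to one if $T\to\infty$ before $n\to\infty$, or if both grow with $n=o(Tb_T)$, where $b_T$ is the bandwidth. Under arbitrary joint growth, the expected proportion of misclassified locations tends to zero. Examples show that the original statement is false without qualifications on the spectra, the proportions and the growth of $n$.

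*Keywords:* Consistency, Functional dependence, Local search, PAM, Spatio-temporal, Spectral density

## 1. Introduction

### 1.1. A motivating example

Suppose that the daily incidence of a disease is recorded in every county of a country, and that we want groups of nearby counties with similar dynamics. For COVID-19 data from the United States, Deb and Karmakar [1] combined the distance between estimated spectral densities, with weight $\alpha$, and the geographical distance, with weight $1-\alpha$. They passed the result to PAM. Their Theorem 1 asserts that, for all $\alpha$ close enough to one, the output equals the true partition with probability tending to one as $n,T\to\infty$.

Two features of this setting matter for a proof. PAM stops when no single exchange of a medoid helps, so it need not find the best medoids. Also, the number of locations can be large relative to the length of the series: the data in [1] have $n=3091$ and $T=435$.

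### 1.2. Relevant literature

The proof in [1] invokes uniform consistency of spectral estimates [2], consistency of $k$-means and $k$-medoids [3, 4], and a strong law for dependent variables [5]. The results in [3, 4] concern global minimizers of the clustering cost.

The closest result on PAM itself that we know is due to Khalifa [6]. He proves that every one-swap local optimum recovers a mixture of Markov chains, under a separation condition and a growth condition. His argument uses uniform concentration of the distances around a matrix that is constant on blocks. The spatial term here has no such structure, and we control distances only on average. Gasser et al. [7] treat global $k$-medoids solutions for a fixed number of objects, and Tschannen and Bölcskei [8] give guarantees for other algorithms based on estimated spectra. Li and Cao [9] bound misclassification through the optimality gap and the displacement of the centers. Our final assignment step is a margin argument of the same kind.

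Both of our tools are adapted from earlier work. The swap comes from the analysis of local search for $k$-median by Arya et al. [10], as simplified by Gupta and Tangwongsan [11]; see also [12] for local search on well-structured instances. The variance bound is the projection argument of Wu [13], a form of the Efron–Stein inequality [14]. Such bounds for sample autocovariances are standard [15]. We prove what we need from both sources.

### 1.3. Our contributions

The simplification is to compare the medoids with $k$ artificial points, which carry the $k$ true spectra and all sit at *one common location*. One swap places a medoid near each of these points. When a location chooses between two of them, the spatial distances cancel. Consequently, we need no population clustering problem, no identification of the spatial centers, no limits for the normalizing constants and no uniform convergence in frequency. None of [2–5] is used, and the assumption of bounded area disappears.

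Read literally, Theorem 1 of [1] is false, so we must specify what is proved. Three qualifications are needed.

1. Different clusters must have different spectral densities. The proof in [1] uses this, although the statement only asks for different processes.
2. The number of locations cannot grow arbitrarily fast. The proof in [1] passes to the limit in $T$ first. We cover that order and the joint limit with $n=o(Tb_T)$.
3. No cluster may have a vanishing proportion. This is automatic in the model of [1] if its decreasing membership function is strictly decreasing.

Section 2 gives the setting and the results. Section 3 shows that none of the three qualifications can be dropped, and Section 4 concludes. The proofs are in Section 5.

## 2. Methodology

Let $s_1,\dots,s_n$ be locations, not all equal, in a space with metric $\delta$, such as the Euclidean or haversine distance. Location $i$ has a label $g(i)\in\{1,\dots,k\}$, where $k\ge2$ is fixed, and a series $\boldsymbol Y_i$ of length $T$. The true partition $\mathcal G$ consists of the sets $G_j=\{i:g(i)=j\}$.

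For a function $Z$ of iid variables $(\varepsilon_s)_{s\in\mathbb Z}$, let $Z^{(l)}$ be the result of replacing $\varepsilon_l$ by an independent copy. Write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$.

**Assumption 1.** *Each cluster has a process $X_t=\eta(\varepsilon_{t-s};s\in\mathbb Z)$ with mean zero and*
$$\mu=\|X_0\|_4<\infty,\qquad \Theta=\sum_{l\in\mathbb Z}\omega_l<\infty,\qquad\text{where }\ \omega_l=\|X_l-X_l^{(0)}\|_4 .$$
*Given the locations and labels, $\boldsymbol Y_i$ is distributed as $(X_1,\dots,X_T)$ for the process of cluster $g(i)$.*

The coupling in [1] is written for causal processes. For these, $\omega_l=0$ when $l<0$, and $\Theta<\infty$ is the condition imposed there. Series at different locations may be arbitrarily dependent.

A process with autocovariances $\gamma_h$ has spectral density $f(\theta)=\sum_h\gamma_he^{\iota h\theta}$, and we write $f_j$ for that of cluster $j$. With $I_T(\boldsymbol Y_i,\theta)=T^{-1}|\sum_tY_{i,t}e^{\iota t\theta}|^2$, the estimate at location $i$ is
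$$\hat f_i(\theta)=\int I_T(\boldsymbol Y_i,\theta+b_Tu)K(u)\,du. \tag{2.1}$$

**Assumption 2.** *The kernel $K$ is even and supported on $[-1,1]$, with $\int K=1$ and $\int K^2<\infty$. Moreover, $b_T\to0$ and $Tb_T\to\infty$.*

### 2.1. Spatio-temporal distance matrix

For functions of frequency, put $\|u\|^2=(2\pi)^{-1}\int_0^{2\pi}|u|^2$. Let $\hat\Delta_\Gamma(i,l)=\|\hat f_i-\hat f_l\|$ and $\Delta_{\mathcal S}(i,l)=\delta(s_i,s_l)$. The matrix used for clustering is
$$\hat\Delta_{\mathcal S,\Gamma}(\alpha)=\alpha\frac{\hat\Delta_\Gamma}{\|\hat\Delta_\Gamma\|_F}+(1-\alpha)\frac{\Delta_{\mathcal S}}{\|\Delta_{\mathcal S}\|_F}, \tag{2.2}$$
where $\|\cdot\|_F$ is the Frobenius norm and $0/0=0$. Our $\hat f_i$ and $\|\cdot\|$ differ from those of [1] by scalar factors, which cancel in (2.2).

### 2.2. Clustering algorithm for known number of classes

The cost of a set of $k$ indices, called medoids, is the sum over all locations of the distance (2.2) to the nearest medoid. The set is *swap-stable* if exchanging one medoid for one non-medoid never lowers the cost. PAM stops at such a set and assigns each location to a nearest medoid, with each medoid in its own cluster. Call the resulting partition $\mathcal H(\alpha)$. Our results hold for any initialization and any other tie-breaking.

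**Assumption 3.** *(i) The spectral densities $f_1,\dots,f_k$ are distinct. (ii) For some $p\in(0,1)$, $q_n=P(\min_j|G_j|<pn)\to0$.*

Define
$$\sigma=\min_{j\ne l}\|f_j-f_l\|,\qquad D=\max_{j,l}\|f_j-f_l\|,\qquad \alpha_0=\frac{24D}{24D+p\sigma}<1 .$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $\alpha\in(\alpha_0,1]$.*

*(a) There are constants $C$ and $T_0$, not depending on $n$, $\alpha$ or the locations, such that*
$$P(\mathcal H(\alpha)\neq\mathcal G)\le q_n+\frac{Cn}{Tb_T}\qquad\text{for } T\ge T_0 .$$
*Hence $P(\mathcal H(\alpha)=\mathcal G)\to1$ if $T\to\infty$ and then $n\to\infty$, and also if $n,T\to\infty$ with $n=o(Tb_T)$.*

*(b) If $n,T\to\infty$ in any manner, the expected proportion of misclassified locations, under the best matching of labels, tends to zero.*

In the model of [1], the locations lie in a fixed region and include fixed centers $c_1,\dots,c_k$, with $c_j$ in cluster $j$. Any other location $s$ joins cluster $j$ with probability $\psi(\delta(s,c_j))$, where $\psi:[0,\infty)\to[0,1]$ is decreasing (it is denoted by $\pi$ there). We take these choices to be independent given the locations. The next statement is the theorem of [1] with the three qualifications made explicit.

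**Corollary 1.** *In this model, suppose that $\psi$ is positive, as it is whenever it is strictly decreasing. Then Assumption 3(ii) holds. Thus, under Assumptions 1, 2 and 3(i), there is $\alpha_0<1$ such that both conclusions of Theorem 1 hold for all $\alpha\in(\alpha_0,1]$.*

**Remark 1.** For the bandwidth $b_T=T^{-1/5}$ used in [1], the growth condition in (a) is $n=o(T^{4/5})$.

## 3. Study of the assumptions

In all three examples, $k=2$, the locations lie on a line, and the series are independent given the labels. In the first two, the locations are fixed points of $[0,1]$, with $c_1=0$, $c_2=1$ and $\psi(x)=1/(1+e^{x-1/2})$. The two membership probabilities then sum to one and lie in $[1/3,2/3]$.

**Example 1 (equal spectra).** Let the first process be iid, bounded, centered and asymmetric, and let the second be its negative. The processes differ, but their periodograms have the same law. The matrix (2.2) is therefore independent of the labels. Hence $P(\mathcal H(\alpha)=\mathcal G)\le(2/3)^{n-2}$ for every $T$ and $\alpha$.

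**Example 2 (too many locations).** Let process $j$ be iid uniform on $\{-j,0,j\}$, so that Assumptions 1 and 3 hold. In either cluster, a series is identically zero with probability $3^{-T}$. Let $N$ count such series away from the centers. Given all the data, their labels remain independent, with the original probabilities. Any procedure therefore recovers $\mathcal G$ with probability at most
$$\mathbb E(2/3)^N=(1-3^{-T-1})^{n-2},$$
which tends to zero along $n=4^T$.

**Example 3 (a vanishing cluster).** Take $n-1$ equally spaced locations in $[0,1]$, including both endpoints, with $c_1=0$. Add $c_2=3$, let $\psi=\mathbf 1_{[0,1]}$, and take $f_1\ne f_2$. The second cluster contains only $c_2$, so exact recovery requires medoids $c_2$ and some $m\in[0,1]$.

Fix $\alpha<1$ and first use the true spectra in (2.2). The temporal and spatial Frobenius norms then have orders $\sqrt n$ and $n$. Exchange $c_2$ for an endpoint of $[0,1]$ farthest from $m$. No point of $[0,1]$ loses, and about $n/8$ of them come closer to a medoid by at least $1/4$. They save at least a fixed positive multiple of $1-\alpha$ in total, while $c_2$ loses $O(n^{-1/2})$. For large $n$, the exchange is thus a strict improvement for every $m$. By Lemma 2 below, it remains so for the estimated spectra with probability tending to one as $T\to\infty$. Hence $\lim_n\lim_TP(\mathcal H(\alpha)=\mathcal G)=0$.

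## 4. Conclusion and discussion

The proof separates two tasks. Placing the medoids requires only a small average estimation error, which is available whatever the size of $n$. Classifying every location uses a small maximal error, and only this step restricts the growth of $n$. We do not claim that the rate $n=o(Tb_T)$ or the constant in $\alpha_0$ is optimal.

Remark 1 of [1] proposes allowing different spectra within a cluster, provided that all within-cluster distances are smaller than all between-cluster distances. That condition alone is insufficient. Take $\alpha=1$ and exact white-noise spectra. Let one cluster have variances $1$ and $2$, each at 45% of the locations, and let the other have variance $3.1$ at the remaining 10%. Before normalization, one medoid per cluster costs $0.45n$, and a single exchange lowers this to $0.11n$.

## 5. Proofs

**Proof of Theorem 1.** There are three steps: locating the medoids, assigning the locations, and bounding the estimation error. The first two are deterministic.

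*Step 1: one swap.* For points $x_1,\dots,x_n$ in a pseudometric space and a set $M$ of indices, write $d(y,M)=\min_{m\in M}d(y,x_m)$.

**Lemma 1.** *Let $M$ be a set of $k$ indices that is swap-stable for the cost $\sum_id(x_i,M)$. Take any points $z_1,\dots,z_k$ of the space and put $W=\sum_id(x_i,z_{g(i)})$. Then $d(z_j,M)\le3W/|G_j|$ for each nonempty $G_j$.*

*Proof.* Choose $a\in G_j$ with $d(x_a,z_j)\le W/|G_j|$. If $a\in M$, we are done. Otherwise, for each $l\neq j$, mark one medoid nearest to $z_l$. Some medoid is unmarked, and we replace it by $a$ to obtain $M'$.

The function $\varphi=d(\cdot,M')-d(\cdot,M)$ is 2-Lipschitz. It satisfies $\varphi(z_l)\le0$ for $l\ne j$, and $\varphi(z_j)\le W/|G_j|-d(z_j,M)$. By stability,
$$0\le\sum_i\varphi(x_i)\le2W+\sum_l|G_l|\varphi(z_l)\le3W-|G_j|\,d(z_j,M).\qquad\square$$

*Step 2: assignment.* Put $e_i=\|\hat f_i-f_{g(i)}\|$, $\bar e=(n^{-1}\sum_ie_i^2)^{1/2}$ and $\epsilon=p\sigma/72$. We claim that, on the event
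$$\min_j|G_j|\ge pn,\qquad\bar e\le\epsilon, \tag{5.1}$$
the medoids can be numbered $m_1,\dots,m_k$ so that every $i$ with $e_i<\sigma/4$ is assigned to $m_{g(i)}$.

Each cluster contains an index with $e_i\le\bar e/\sqrt p<\sigma/2$, so $\hat\Delta_\Gamma\ne0$. Let $\beta=(1-\alpha)/\alpha$. The condition $\alpha>\alpha_0$ gives $\beta<p\sigma/(24D)<1$. On pairs consisting of a function and a location, define
$$d\big((u,s),(v,t)\big)=\|u-v\|+\rho\,\delta(s,t),\qquad\rho=\beta\,\|\hat\Delta_\Gamma\|_F/\|\Delta_{\mathcal S}\|_F .$$
With $x_i=(\hat f_i,s_i)$, the matrix (2.2) is a positive multiple of $(d(x_i,x_l))_{i,l}$. The medoids of PAM are therefore swap-stable for $d$.

Let $o$ be a location whose row in $\Delta_{\mathcal S}$ has the smallest sum, and take $z_j=(f_j,o)$. By the Cauchy–Schwarz inequality,
$$\sum_i\delta(s_i,o)\le\frac1n\sum_{i,l}\delta(s_i,s_l)\le\|\Delta_{\mathcal S}\|_F .$$
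Also, $\hat\Delta_\Gamma(i,l)\le D+e_i+e_l$ gives $\|\hat\Delta_\Gamma\|_F\le n(D+2\bar e)$. Hence
$$W\le n\bar e+\beta\|\hat\Delta_\Gamma\|_F\le n(3\bar e+\beta D)\le np\sigma/12 .$$

By Lemma 1, each $z_j$ has a medoid $m_j$ within distance $\sigma/4$. The $z_j$ are at least $\sigma$ apart, so these medoids are distinct and exhaust the medoid set. For $i\in G_j$ and $l\neq j$, the spatial parts of $d(x_i,z_l)$ and $d(x_i,z_j)$ are equal. Therefore
$$d(x_i,x_{m_l})-d(x_i,x_{m_j})\ge\|\hat f_i-f_l\|-\|\hat f_i-f_j\|-\frac\sigma2\ge\frac\sigma2-2e_i ,$$
and the claim follows.

*Step 3: estimation error.*

**Lemma 2.** *Let $\hat f$ be the estimate (2.1) for a process as in Assumption 1, with spectral density $f$. Under Assumption 2, $\|\mathbb E\hat f-f\|\to0$, and whenever $b_T\le1$,*
$$\mathbb E\|\hat f-\mathbb E\hat f\|^2\le\frac{8\pi\mu^2\Theta^2\int K^2}{Tb_T}.$$

*Proof.* Let $\mathcal F_l$ be generated by $(\varepsilon_s)_{s\le l}$, and let $Z$ be a square-integrable function of the $\varepsilon_s$. By martingale convergence and the zero–one law, $Z-\mathbb EZ$ is the orthogonal sum over $l\in\mathbb Z$ of
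$$\mathbb E(Z\mid\mathcal F_l)-\mathbb E(Z\mid\mathcal F_{l-1})=\mathbb E(Z-Z^{(l)}\mid\mathcal F_l).$$
For two such variables, the Cauchy–Schwarz and Jensen inequalities give
$$|\operatorname{Cov}(Z,V)|\le\sum_l\|Z-Z^{(l)}\|_2\,\|V-V^{(l)}\|_2 . \tag{5.2}$$
In particular, $\sum_h|\gamma_h|\le\sum_{h,l}\omega_{-l}\,\omega_{h-l}=\Theta^2$.

Let $\hat\gamma_h=T^{-1}\sum_{t=1}^{T-|h|}X_tX_{t+|h|}$, which is zero for $|h|\ge T$. By Hölder's inequality,
$$\|\hat\gamma_h-\hat\gamma_h^{(l)}\|_2\le\frac\mu T\sum_{t=1}^T\big(\omega_{t-l}+\omega_{t+|h|-l}\big).$$
The right side is at most $2\mu\Theta/T$, and its sum over $l$ is $2\mu\Theta$. Thus (5.2) yields $\operatorname{Var}\hat\gamma_h\le4\mu^2\Theta^2/T$ for every $h$.

The periodogram equals $\sum_h\hat\gamma_he^{\iota h\theta}$, so
$$\hat f(\theta)=\sum_hw_h\hat\gamma_he^{\iota h\theta},\qquad w_h=\int K(u)\cos(hb_Tu)\,du .$$
Parseval's identity for $b_T^{-1}K(\cdot/b_T)$ on $[-\pi,\pi]$ gives $\sum_hw_h^2=2\pi b_T^{-1}\int K^2$. Since $\mathbb E\|\hat f-\mathbb E\hat f\|^2=\sum_hw_h^2\operatorname{Var}\hat\gamma_h$, the variance bound follows. Finally,
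$$\|\mathbb E\hat f-f\|^2=\sum_h\big\{w_h(1-|h|/T)_+-1\big\}^2\gamma_h^2\to0$$
by dominated convergence, because $|w_h|\le\int|K|$ and $w_h\to1$ for each fixed $h$. $\square$

Let $v_T=O(1/(Tb_T))$ be the largest of the $k$ variance bounds in Lemma 2, and let $r_T\to0$ be the largest of the $k$ bias norms. We apply the lemma to each series conditionally on the labels.

For (a), choose $T_0$ so that $b_T\le1$ and $r_T\le\epsilon/2$ for $T\ge T_0$. Markov's inequality and a union bound give
$$P\Big(\max_ie_i>\epsilon\Big)\le4nv_T/\epsilon^2 .$$
If $\max_ie_i\le\epsilon$ and $\min_j|G_j|\ge pn$, then (5.1) holds and every $e_i$ is below $\sigma/4$. Step 2 then gives $\mathcal H(\alpha)=\mathcal G$.

For (b), note that $\mathbb E\bar e^2\le v_T+r_T^2$ for every $n$. On (5.1), only indices with $e_i\ge\sigma/4$ can be misclassified, and their proportion is at most $16\bar e^2/\sigma^2$. The expected misclassified proportion is therefore at most
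$$q_n+(\epsilon^{-2}+16\sigma^{-2})(v_T+r_T^2),$$
which tends to zero. $\square$

**Proof of Corollary 1.** If the region has finite diameter $L$, every membership probability is at least $\psi(L)>0$. Otherwise, the region contains points arbitrarily far from all the centers. At each such point, one of the $k$ membership probabilities is at least $1/k$, so monotonicity forces $\psi\ge1/k$ everywhere.

In both cases, all membership probabilities are at least some $\kappa>0$. Given the locations, $|G_j|$ has mean at least $\kappa(n-k)$ and variance at most $n$. Chebyshev's inequality gives Assumption 3(ii) with $p=\kappa/2$, and Theorem 1 applies. $\square$
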